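# Adaptive Action Discretization for Concave Interval MDPs: Logarithmic Cost under Optimism and the Price of Pessimism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value iteration for an interval Markov decision process (IMDP) with continuous actions optimizes over the action space at every state and every step. We ask how often the model must be evaluated in total, where one evaluation returns the interval bounds and their gradients at one state and one action. Let $m$ be the dimension of the action space, $H$ the effective horizon, $d$ the number of successors of a state, and $\varepsilon$ the accuracy. We work under the concavity and convexity conditions that make each Bellman update tractable, and we design a feedback controller that selects the actions to evaluate.

For the optimistic problem, the controller finds an $\varepsilon$-optimal policy with $O(m^2\log(H/\varepsilon))$ evaluations at each state. This bound involves neither the number of states nor any condition number. For the pessimistic problem, it uses $O((1+\delta H)\,d\,m^2\log^2(dH/\varepsilon))$ evaluations, where $\delta$ bounds the probability mass left to the adversary. If the ranking of the successors is known, the pessimistic value can be computed without the factor $1+\delta H$. We prove that the factor $d$ is necessary, even for a scalar action and randomized algorithms. The pessimistic value of a model can therefore require exponentially more evaluations than its optimistic value. All bounds count evaluations, not arithmetic operations.

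## I. Introduction

*Motivation and Problem Statement.* An IMDP specifies each transition probability and reward only up to an interval [1]. Its pessimistic value lets an adversary resolve the intervals, and its optimistic value lets a cooperative agent resolve them. IMDPs often arise as finite-state abstractions of stochastic control systems. There the action is a continuous input of small dimension $m$, while the number of states $n$ and the horizon $H=1/(1-\gamma)$ are large. Each new action is expensive, because its transition bounds must be computed and stored.

A uniform action grid has size polynomial in $H/\varepsilon$ and exponential in $m$. Delimpaltadakis, Lahijanian, Mazo and Laurenti [2] avoid the grid. For concave lower bounds and convex upper bounds, they reduce a pessimistic Bellman update to one concave maximization per successor, and they ask whether a stopping criterion could skip some of these problems. Value iteration then solves the problems about $H$ times. Jafarpour and Coogan [3] identify this repeated optimization as a main obstacle. They view value iteration as a monotone contracting system and the optimizer as its feedback controller, and they replace the optimizer by a few gradient steps. Their scheme still evaluates the model at every iteration, and its analysis involves a condition number.

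General methods for $\ell_\infty$-contractions depend only logarithmically on $H$, but they use a number of full Bellman updates that is polynomial in $n$ [4], [5]. The closest result to ours is that of Dong, Jiang, Lee, Padmanabhan and Ye [6]. They solve block-structured convex programs with a number of oracle calls that is nearly linear in the sum of the block dimensions. For an ordinary MDP with affine transitions, the occupation-measure program has blocks of dimension about $m$, and there their dependence on $m$ is better than ours. With intervals, each block also contains a transition vector, so its dimension is about $m+d$. The pessimistic problem, moreover, is a game and is not of this convex form.

This leaves a basic question. Can the entire infinite-horizon problem be solved with roughly as many evaluations as a single Bellman update?

*Contributions.* We keep the feedback viewpoint of [3] and change the controller. Our *probing controller* maintains a small set of actions and revises it only after enough evidence has accumulated. Our first result is that it keeps its regret bounded, with a number of actions that is logarithmic in the total weight of its inputs (Theorem 4.2). This guarantee is local, so any number of these controllers can run in feedback with one value function (Theorem 4.3).

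For fixed $m$, and up to logarithmic factors, this answers the question affirmatively in three cases:

1. the optimistic problem (Theorem 4.5);
2. the pessimistic problem when $\delta H$ is bounded (Theorem 4.6(i));
3. the pessimistic value for arbitrary $\delta$, when the ranking of the successors is known (Theorem 4.6(ii)).

We then prove lower bounds of order $d$ for randomized algorithms and $dm$ for deterministic algorithms in the pessimistic problem (Theorem 4.7). In all three cases our bounds are thus optimal at high accuracy, up to a factor $m$ and logarithms. We do not settle the pessimistic problem when $\delta H$ is large and the ranking is unknown.

## II. Notations and Mathematical Preliminary

We write $x^+=\max\{x,0\}$ and denote the all-ones vector by $\mathbf 1$. Inequalities between vectors are componentwise, and logarithms are natural. Throughout, $\gamma\in(0,1)$, $H=1/(1-\gamma)$ and $\varepsilon\in(0,1/2]$. A map $\mathsf T$ is *monotone* if $v\le v'$ implies $\mathsf T(v)\le\mathsf T(v')$. It is *contracting* if it is $\gamma$-Lipschitz for the $\ell_\infty$-norm.

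**Lemma 2.1 (Comparison).** Let $\mathsf T$ be a monotone contracting self-map of $\{v\in\mathbb R^n: v\ge u\}$ with fixed point $V$. For every $v\ge u$ and $\eta\ge0$,

(i) $v\le \mathsf T(v)$ implies $v\le V$;

(ii) $\mathsf T(v)\le v+\eta\mathbf 1$ implies $V\le v+H\eta\mathbf 1$.

*Proof.* In part (i), the iterates of $v$ increase to $V$. In part (ii), the identity $1+\gamma H=H$ gives $\mathsf T(v+H\eta\mathbf 1)\le v+H\eta\mathbf 1$. So the iterates of $v+H\eta\mathbf 1$ decrease to $V$. ∎

A random vector is *isotropic* if it has mean zero and identity covariance.

**Lemma 2.2 (Log-concave vectors).** Let $z$ be an isotropic random vector with a log-concave density. Then

(i) every closed half-space containing a point of Euclidean norm at most $1/6$ has probability at least $1/5$;

(ii) $\mathbb E\exp(b^\top z)\le 1+3\|b\|_2^2$ whenever $\|b\|_2\le 1/20$.

*Proof.* The projection $X$ of $z$ on a unit vector is log-concave, with mean zero and variance one. By [7, Lemmas 5.4, 5.5 and 5.7], we have $\mathbb P(X\ge0)\ge1/\mathrm e$, the density of $X$ is at most one, and $\mathbb P(|X|>t)\le \mathrm e^{1-t}$.

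The first two facts give $\mathbb P(X\ge1/6)\ge 1/\mathrm e-1/6>1/5$, which proves part (i). The third gives $\mathbb E|X|^k\le \mathrm e\,k!$. Hence $\mathbb E\exp(tX)\le1+\mathrm e\,t^2/(1-t)\le1+3t^2$ for $0\le t\le1/20$, which proves part (ii). ∎

## III. Interval Markov Decision Processes and Their Evaluation

An IMDP consists of:

(i) a set $S$ of $n$ states;

(ii) a known compact convex action space $A\subset\mathbb R^m$ with nonempty interior;

(iii) transition bounds $0\le\underline P(i,s,a)\le\overline P(i,s,a)\le1$ for moving from $s$ to $i$, with $\sum_i\underline P(i,s,a)\le1\le\sum_i\overline P(i,s,a)$;

(iv) reward bounds $0\le\underline R(s,a)\le\overline R(s,a)\le1$;

(v) the discount factor $\gamma$.

All bounds are continuous in $a$. Each state $s$ has a known successor set $S_s$ of size at most $d$, outside which $\overline P(\cdot,s,a)$ vanishes. The *free mass* is
$$\rho(s,a)=1-\sum_i\underline P(i,s,a),$$
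and $\delta\in[0,1]$ is a known upper bound on it. Thus $\delta H$ bounds the expected discounted number of steps at which the adversary chooses the successor.

Let $\Delta_{s,a}$ be the set of probability vectors between $\underline P(\cdot,s,a)$ and $\overline P(\cdot,s,a)$. Define
$$\underline{\mathsf F}(v,s,a)=\underline R(s,a)+\gamma\min_{p\in\Delta_{s,a}}p^\top v,\qquad \overline{\mathsf F}(v,s,a)=\overline R(s,a)+\gamma\max_{p\in\Delta_{s,a}}p^\top v .$$
The Bellman operators $\underline{\mathsf G}$ and $\overline{\mathsf G}$ maximize these expressions over $a\in A$. For nonempty finite sets $Y_s\subset A$, the operators $\underline{\mathsf G}_Y$ and $\overline{\mathsf G}_Y$ maximize over $a\in Y_s$ instead. All four are monotone and contracting [1], [3], and their fixed points lie in $[0,H]^S$.

The fixed points of $\underline{\mathsf G}$ and $\overline{\mathsf G}$ are the pessimistic value $V^*_{\rm p}$ and the optimistic value $V^*_{\rm o}$. Taking $Y_s=\{\pi(s)\}$ defines the values $V^\pi_{\rm p}\le V^*_{\rm p}$ and $V^\pi_{\rm o}\le V^*_{\rm o}$ of a policy $\pi\in A^S$.

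**Assumption 3.1 (Concavity in the action).** We use one of the following conditions on the dependence on $a$.

- **(P)** $\underline R$ and $\underline P$ are concave, and $\overline P$ is convex.
- **(O)** $\overline R$ and $\overline P$ are concave, and $\underline P$ is convex.

Condition (P) is the curvature condition on the action-space relaxations of [3]. The transition conditions in (P) and (O) are those under which [2] obtains convex programs for the pessimistic and the optimistic update, respectively. Affine transition bounds with concave rewards satisfy both conditions.

**Definition 3.2 (Evaluation).** An *evaluation* at a state $s$ and an interior action $a$ returns the values of all reward and transition bounds at $(s,a)$. It also returns a supergradient of each bound assumed concave and a subgradient of each bound assumed convex. An algorithm must be correct for every valid choice of these vectors. Computation on stored evaluations is exact and is not counted.

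For $j\in S_s$, define
$$\Omega_j(v,s,a)=v(j)+\sum_{i\in S_s}\Big[\underline P(i,s,a)\big(v(i)-v(j)\big)^+-\overline P(i,s,a)\big(v(j)-v(i)\big)^+\Big].$$
Let $\Lambda_j$ be the same expression with $\underline P$ and $\overline P$ exchanged. The following formula is known [1], [2, Theorem 3.2].

**Proposition 3.3 (Threshold form).** For every $v$, $s$ and $a$,
$$\underline{\mathsf F}(v,s,a)=\underline R(s,a)+\gamma\max_{j\in S_s}\Omega_j(v,s,a),\qquad \overline{\mathsf F}(v,s,a)=\overline R(s,a)+\gamma\min_{j\in S_s}\Lambda_j(v,s,a).$$

*Proof.* For $p\in\Delta_{s,a}$ and $j\in S_s$, we have $p^\top v=v(j)+\sum_ip(i)(v(i)-v(j))\ge\Omega_j$.

To attain equality, start from $\underline P$ and add the free mass to the successors in increasing order of $v$, filling each to its upper bound. Let $j$ be the last successor that receives mass, or the first successor if the free mass is zero. The resulting $p$ equals $\overline P$ where $v(i)<v(j)$ and equals $\underline P$ where $v(i)>v(j)$. Hence $p^\top v=\Omega_j$. The second formula follows by applying this argument to $-v$. ∎

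Under (O), each $\Lambda_j$ is concave in $a$, and therefore so is $\overline{\mathsf F}$. Any minimizing index $j$ supplies a supergradient. Under (P), each $\Omega_j$ is concave in $a$, but their maximum need not be (Example 4.9). In both cases, one evaluation at $(s,a)$ gives the values and supergradients of these concave functions at $a$ *for every $v$*.

## IV. Estimation of Optimal Policies from Few Evaluations

### A. The probing controller

Put $N=m+1$ and $\mathcal C=\{t(1,a):t\ge0,\ a\in A\}\subset\mathbb R^N$. A nonzero point $x=t(1,a)$ represents the action $a$, and we write $x_0=t$. We extend a convex function $g:A\to\mathbb R$ to $\mathcal C$ by $g(x)=t\,g(a)$.

A *tangent* of $g$ at an interior point $y$ of $\mathcal C$ is a linear form $\ell$ with $\ell\le g$ on $\mathcal C$ and $\ell(y)=g(y)$. The value and a subgradient of $g$ at the action represented by $y$ determine such a form. Finally, set
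$$Z(\phi)=\int_{\mathcal C}\exp(-\phi(x))\,dx,\qquad \tau=\frac1{6480},\qquad \beta=\frac{\tau}{\sqrt N}.$$

**Definition 4.1 (Probing controller).** The controller stores a convex, positively homogeneous, piecewise linear function $\phi$, initially $\phi(x)=x_0$. It runs in *epochs*, and each epoch consists of *blocks* $i=1,2,\dots$

(i) *Start of an epoch.* Let $c$ and $M^2$ be the mean and covariance of the density $\exp(-\phi)/Z(\phi)$ on $\mathcal C$, with $M$ symmetric positive definite. Write $x=c+Mz$, and let $\nabla L$ denote the gradient of a linear form $L$ with respect to $z$. Set $U_0=0$.

(ii) *Probes.* In block $i$, let $\Xi_i$ consist of $0$, the $2N$ signed coordinate vectors, and the vector $-U_{i-1}/\|U_{i-1}\|_2$ if $U_{i-1}\ne0$. The *probes* are the points $y_\xi=c+M\xi/6$ for $\xi\in\Xi_i$. Each probe carries a linear form $L_{i,\xi}$, initially zero.

(iii) *Inputs.* An input is a convex function $g:A\to\mathbb R$ that is nonnegative at all current probes, together with a weight $w>0$. For each $\xi$, the controller adds $w$ times a tangent of $g$ at $y_\xi$ to $L_{i,\xi}$. The weight must be *admissible*, meaning that $\|\nabla L_{i,0}\|_2\le\beta$ after the addition.

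(iv) *End of a block.* The block ends when $\|\nabla L_{i,0}\|_2=\beta$. The controller then sets
$$b_i=\nabla L_{i,0},\qquad U_i=U_{i-1}+b_i,\qquad h_i=\max_{\xi\in\Xi_i}(-b_i^\top\xi).$$

(v) *End of an epoch.* The epoch ends after the first block $I$ with $h_1+\dots+h_I\ge\tau$. The controller replaces $\phi$ by
$$\phi'=\phi+\sum_{i=1}^I\max_{\xi\in\Xi_i}L_{i,\xi}.$$

In our applications, $-g(a)$ is the advantage of the action $a$ over the current value. A tangent at the mean can raise $\log Z$ only to second order, whereas the surrounding probes lower it to first order. Each epoch therefore reduces $Z$ by a fixed factor.

**Theorem 4.2 (Bounded regret from few probes).** Consider any finite, adaptively chosen sequence of inputs $(g_k,w_k)$ with $g_k\le B$ on $A$ and $\sum_kw_k\le W$, where $B\ge0$. Then

(i) the controller is well defined, and all probes lie in the interior of $\mathcal C$;

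(ii) $\sum_kw_k\,g_k(a)\ge-1$ for every $a\in A$;

(iii) the number of probes and the number of blocks are each at most $3N\big(1+10^6N\log(1+BW)\big)$.

*Proof.* We first analyze one epoch that starts with $Z(\phi)<\infty$. Under the density $\exp(-\phi)/Z(\phi)$, the vector $z$ is isotropic and log-concave. A point outside the interior of $\mathcal C$ lies in a closed half-space of probability zero. By Lemma 2.2(i), all probes of this epoch are therefore interior.

Since $\Xi_i$ contains the signed coordinate vectors, $\tau/N=\beta/\sqrt N\le h_i\le\beta$. So the epoch has at most $N$ blocks. The last direction in $\Xi_i$ gives $b_i^\top U_{i-1}\le h_i\|U_{i-1}\|_2$, and hence
$$\|U_i\|_2^2\le\|U_{i-1}\|_2^2+2h_i\|U_{i-1}\|_2+\beta^2 .$$
By induction on $i$, this yields
$$\|U_i\|_2\le h_1+\dots+h_i+\beta\sqrt i. \tag{1}$$
Indeed, if $K$ denotes the right-hand side of (1) for $i-1$, then the square of the right-hand side for $i$ is at least $K^2+2h_iK+\beta^2$. It follows that $\|U_i\|_2\le2\tau$ before the last block of the epoch, and $\|U_I\|_2\le3\tau$.

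Suppose that the epoch is completed, and fix one of its blocks $i$. Every input is nonnegative at the probes, so $L_{i,\xi}(y_\xi)\ge0$ for all $\xi$. Taking $\xi=0$ gives $L_{i,0}\ge b_i^\top z$ everywhere.

Now let $\xi$ attain the maximum that defines $h_i$. The affine function $z\mapsto L_{i,\xi}-b_i^\top z$ is at least $h_i/6$ at $z=\xi/6$. It is therefore at least $h_i/6$ on some closed half-space $\mathcal H_i$ containing $\xi/6$, and $\mathbb P(\mathcal H_i)\ge1/5$ by Lemma 2.2(i). Summing over the blocks, we obtain
$$\phi'-\phi\ge U_I^\top z+\frac Q6,\qquad Q=\sum_{i=1}^I h_i\,\mathbb 1_{\mathcal H_i}(z).$$
Here $0\le Q\le2\tau$ and $\mathbb EQ\ge\tau/5$. We apply the Cauchy–Schwarz inequality, Lemma 2.2(ii), and the bound $\exp(-t)\le1-t/2$ for $t\in[0,1]$:
$$\Big(\frac{Z(\phi')}{Z(\phi)}\Big)^2\le\mathbb E\exp(-2U_I^\top z)\;\mathbb E\exp(-Q/3)\le(1+108\tau^2)\Big(1-\frac\tau{30}\Big)\le\exp\Big(-\frac{\tau}{60}\Big).$$
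The last step uses $108\tau=1/60$. Since $\tau/120>10^{-6}$, we conclude that
$$Z(\phi')\le\exp(-10^{-6})\,Z(\phi). \tag{2}$$

Regarding part (i), the initial value $Z(x_0)=m!\operatorname{vol}(A)$ is finite. By (2), every epoch starts with $Z(\phi)<\infty$, so the analysis above applies to all epochs.

Regarding part (ii), let $L$ be the sum of the forms $L_{i,0}$ over the blocks of the current epoch, including the unfinished block. Then $L(c)\ge0$ and $\|\nabla L\|_2\le2\tau+\beta\le3\tau$. By Lemma 2.2(ii), $Z(\phi+L)<\infty$.

This forces $\phi+L\ge0$ on $\mathcal C$. Otherwise, continuity and homogeneity would make $\phi+L$ negative on a nonempty open subcone, which has infinite volume. Tangents lie below the inputs, so
$$0\le\phi+L\le x_0+\sum_kw_kg_k\quad\text{on }\mathcal C .$$
Evaluating at $x=(1,a)$ proves part (ii).

Regarding part (iii), the tangent inequalities also give $\phi\le(1+BW)x_0$ at all times. Hence $Z(\phi)\ge(1+BW)^{-N}Z(x_0)$. By (2), at most $10^6N\log(1+BW)$ epochs are completed. Each epoch has at most $N$ blocks and at most $(2N+1)+(N-1)=3N$ distinct probes. ∎

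### B. Closing the loop

The controller accepts arbitrarily small weights, and it asks for new probes only at the end of a block. Many controllers can therefore share one sequence of weights without forcing one another to evaluate the model.

Let $D$ be a convex set. Let $g_q:D\times A\to(-\infty,B]$ be finitely many functions, each concave in $v\in D$ and convex in $a\in A$. Attach one probing controller to each index $q$ and fix $W>0$. The *value-probe iteration* repeats the following steps until the total weight equals $W$:

1. Select $v^k\in D$ such that, for every $q$, the function $g_q(v^k,\cdot)$ is nonnegative at the current probes of controller $q$.
2. Let $w_k$ be the largest weight that is admissible for all controllers and keeps the total weight at most $W$.
3. Give the input $(g_q(v^k,\cdot),w_k)$ to each controller $q$.

**Theorem 4.3 (Value-probe iteration).** Suppose that Step 1 is always feasible. Then

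(i) the iteration stops, and each controller uses $O(m^2\log(2+BW))$ probes;

(ii) the average $\bar v=W^{-1}\sum_kw_kv^k$ satisfies $g_q(\bar v,a)\ge-1/W$ for every $q$ and every $a\in A$.

*Proof.* Regarding part (i), every unfinished block has $\|\nabla L_{i,0}\|_2<\beta$, so $w_k>0$. By the maximality of $w_k$, every iteration except possibly the last ends a block of some controller. Theorem 4.2(iii) bounds the numbers of blocks and probes.

Regarding part (ii), concavity in $v$ and Theorem 4.2(ii) give $W g_q(\bar v,a)\ge\sum_kw_kg_q(v^k,a)\ge-1$. ∎

**Remark 4.4 (Comparison with the literature).** Alternating between a sampled problem and the generation of new samples is the cutting-set method [8]. Averaging the responses to regret minimizers was used for robust optimization in [9], with a number of samples polynomial in the inverse accuracy. Cutting-plane methods yield weighted certificates at logarithmic cost [10], but running one such method on all indices together makes the count grow with the number of indices.

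Our controller borrows continuous exponential weights [11], lazy evaluation at block centroids [6], and the observation that taking the best of several probes can give bounded regret [12]. The probe along $-U_{i-1}$ follows the idea behind Blackwell's approachability strategy [13]. To our knowledge, the new point is a logarithmic bound for each index that depends on neither the number of indices nor the dimension of $v$.

Theorem 4.3 also applies to robust convex programs. If $v^k$ minimizes a convex cost under the sampled constraints, then $\bar v$ costs no more than the robust optimum and violates each constraint by at most $1/W$.

### C. Optimistic and pessimistic optimal policies

From now on, each controller belongs to a state $s$. Each of its probes is evaluated once at $s$ and stored, and $Y_s$ denotes the set of actions stored so far. By the discussion after Proposition 3.3, the stored data supply all the tangents that the controllers need.

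**Theorem 4.5 (Optimistic optimal policy).** Under Assumption 3.1(O), a deterministic algorithm returns $v$ and $\pi$ with
$$v=V^\pi_{\rm o}\le V^*_{\rm o}\le v+\varepsilon\mathbf 1,$$
using $O(m^2\log(H/\varepsilon))$ evaluations at each state.

*Proof.* Use one controller per state, with
$$g_s(v,a)=v(s)-\overline{\mathsf F}(v,s,a),\qquad D=[0,H]^S,\qquad B=H,\qquad W=H/\varepsilon .$$
The function $\overline{\mathsf F}$ is concave in $a$. It is also convex in $v$, being a maximum of affine functions. In Step 1, let $v^k$ be the fixed point of $\overline{\mathsf G}_Y$ for the current sets $Y_s$. This choice is feasible and requires no new evaluation. The sets $Y_s$ only grow, so Lemma 2.1(i) gives $v^k\le v^{k+1}\le V^*_{\rm o}$.

By Theorem 4.3(ii), $\overline{\mathsf G}(\bar v)\le\bar v+(\varepsilon/H)\mathbf 1$. Lemma 2.1(ii) then gives $V^*_{\rm o}\le\bar v+\varepsilon\mathbf 1$. Let $v$ be the last iterate, so that $v\ge\bar v$, and let $\pi(s)$ attain the maximum in $\overline{\mathsf G}_Y(v)(s)$. Then $V^\pi_{\rm o}=v$. The number of evaluations follows from Theorem 4.3(i). ∎

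The logarithm cannot be removed. With one state, the task is to find an $(\varepsilon/H)$-maximizer of a concave function with values in $[0,1]$. On a cube, and for small $\varepsilon/H$, deterministic methods need order $m\log(H/\varepsilon)$ evaluations for this task [14].

The pessimistic operator is in general neither concave in $a$ nor convex in $v$. We restore the first property by using one controller per successor. We restore the second in two different ways.

A *ranking* consists of a total order $\preceq_s$ on each set $S_s$. A vector $v$ *respects* the ranking if $v(i)\le v(j)$ whenever $i\preceq_s j$ for some $s$. The ranking is *correct* if $V^*_{\rm p}$ respects it.

**Theorem 4.6 (Pessimistic optimal policy).** Under Assumption 3.1(P), the following statements hold.

(i) A deterministic algorithm returns $u$ and $\pi$ with $u\le V^\pi_{\rm p}\le V^*_{\rm p}\le u+\varepsilon\mathbf 1$, using
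$$O\big((1+\delta H)\,d\,m^2\log^2(dH/\varepsilon)\big)$$
evaluations at each state.

(ii) Given any ranking, a deterministic algorithm returns $\bar v$ with $V^*_{\rm p}\le\bar v+\varepsilon\mathbf 1$, using $O(d\,m^2\log(dH/\varepsilon))$ evaluations at each state. If the ranking is correct, then also $\bar v\le V^*_{\rm p}$.

*Proof.* Both parts use the bound $\Omega_j(v,s,a)\ge-(d-1)H$ for $v\in[0,H]^S$.

Regarding part (i), put $J=1+\delta H$. The algorithm runs in phases. Each phase starts from a vector $u\ge0$ with $u\le\underline{\mathsf G}_Y(u)$, so that $u\le V^*_{\rm p}$ by Lemma 2.1(i). The first phase starts from $u=0$ and one arbitrary evaluated action per state.

For $v\ge u$ and $j\in S_s$, define
$$f_{s,j}(v,a)=\underline R(s,a)+\gamma\Omega_j(u,s,a)+\gamma\sum_i\underline P(i,s,a)\big(v(i)-u(i)\big).$$
This function is concave in $a$ because $v\ge u$. As a function of $v$, it is affine, monotone and $\gamma$-Lipschitz.

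Every $p\in\Delta_{s,a}$ is the sum of $\underline P(\cdot,s,a)$ and a nonnegative vector of mass $\rho(s,a)$. Together with Proposition 3.3, this gives
$$\max_jf_{s,j}(v,a)\le\underline{\mathsf F}(v,s,a)\le\max_jf_{s,j}(v,a)+\gamma\rho(s,a)\|v-u\|_\infty . \tag{3}$$
Let $\mathsf T(v)(s)=\max_{j\in S_s,\,a\in A}f_{s,j}(v,a)$, and define $\mathsf T_Y$ by restricting $a$ to $Y_s$. We have $\mathsf T(u)\ge\mathsf T_Y(u)=\underline{\mathsf G}_Y(u)\ge u$. So both maps are monotone contracting self-maps of $\{v\ge u\}$. By (3) and Lemma 2.1(i), their fixed points are at most $V^*_{\rm p}$. Denote the fixed point of $\mathsf T$ by $V$.

Run the value-probe iteration with fresh controllers and
$$g_{s,j}(v,a)=v(s)-f_{s,j}(v,a),\qquad D=\{v:u\le v\le H\mathbf 1\},\qquad B=dH,\qquad W=2JH/\varepsilon .$$
In Step 1, take the fixed point of $\mathsf T_Y$. These fixed points increase and remain below $V$. By Theorem 4.3(ii) and Lemma 2.1(ii), the last iterate $u'$ satisfies
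$$u'\le V\le u'+\frac{\varepsilon}{2J}\mathbf 1 . \tag{4}$$
By (3), $u'=\mathsf T_Y(u')\le\underline{\mathsf G}_Y(u')$. The next phase can therefore start from $u'$.

We now bound the progress of a phase. Let $E=\|V^*_{\rm p}-u\|_\infty$ and $E'=\|V^*_{\rm p}-V\|_\infty$. Choose a state $s$ with $V^*_{\rm p}(s)-V(s)=E'$ and an action $a$ with $V^*_{\rm p}(s)=\underline{\mathsf F}(V^*_{\rm p},s,a)$. Write $\rho=\rho(s,a)$. Applying (3) at $V^*_{\rm p}$, we obtain
$$V^*_{\rm p}(s)\le\max_jf_{s,j}(V,a)+\gamma(1-\rho)E'+\gamma\rho E\le V(s)+\gamma(1-\rho)E'+\gamma\rho E .$$
Rearranging gives
$$E'\le\frac{\gamma\rho H}{1+\gamma\rho H}\,E\le\Big(1-\frac1J\Big)E .$$
By (4), one phase turns the error $E$ into at most $(1-1/J)E+\varepsilon/(2J)$. The initial error is at most $H$. After $\lceil J\log(2H/\varepsilon)\rceil$ phases, the error is therefore at most $\varepsilon$.

For the final vector $u$, let $\pi(s)$ attain the maximum in $\underline{\mathsf G}_Y(u)(s)$. Then $u\le V^\pi_{\rm p}$ by Lemma 2.1(i). Each phase has at most $d$ controllers per state. Since $J\le2H$, each controller uses $O(m^2\log(dH/\varepsilon))$ probes. This proves part (i).

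Regarding part (ii), let $D$ be the polytope of vectors in $[0,H]^S$ that respect the ranking. On $D$, every $\Omega_j$ is linear in $v$. Run the value-probe iteration with
$$g_{s,j}(v,a)=v(s)-\underline R(s,a)-\gamma\Omega_j(v,s,a),\qquad B=dH,\qquad W=H/\varepsilon .$$
The set $\{v\in D:\underline{\mathsf G}_Y(v)\le v\}$ is a polytope containing $H\mathbf 1$. It is closed under componentwise minima, because $D$ is and $\underline{\mathsf G}_Y$ is monotone. Hence it has a least element, which we take as $v^k$.

Theorem 4.3 gives the stated count and $\underline{\mathsf G}(\bar v)\le\bar v+(\varepsilon/H)\mathbf 1$. Lemma 2.1(ii) then gives $V^*_{\rm p}\le\bar v+\varepsilon\mathbf 1$. If the ranking is correct, then $V^*_{\rm p}$ belongs to each of these polytopes. In that case every $v^k$, and hence $\bar v$, is at most $V^*_{\rm p}$. ∎

### D. Lower bounds for the pessimistic value

Theorem 4.6 contains a factor $d$ that Theorem 4.5 does not. We show that no algorithm can avoid it.

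**Theorem 4.7 (Price of pessimism).** Fix $\gamma\in(0,1)$, $\delta\in(0,1]$, $n>d\ge2$ and $\varepsilon<\gamma\delta/(96d^2)$. Consider IMDPs with these parameters, affine transition bounds, and concave rewards $\underline R=\overline R$. The algorithm is given the transition bounds and a correct ranking, and it must estimate $V^*_{\rm p}$ within $\varepsilon$ in the $\ell_\infty$-norm.

(i) Let $A=[0,1]$. Suppose that a randomized algorithm succeeds with probability at least $2/3$ on every such model. Then, on one of them, it makes at least $(d-1)/3$ evaluations in expectation at each of $n-d$ states. This remains true if the rewards at those states are twice continuously differentiable and strongly concave with condition number at most $3$.

(ii) Let $m\ge2$ and $A=[0,1]\times[-1,1]^{m-1}$. Every correct deterministic algorithm makes, on some such model, at least $(d-1)(m-1)/2$ evaluations at each of $n-d$ states.

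*Proof.* Put $\nu=d-1$ and $\eta=1/(8\nu^2)$. Let $\theta_0=0$ and $\theta_j=(j-\tfrac12)/\nu$ for $1\le j\le\nu$. The states $0,\dots,\nu$ are absorbing with constant rewards $(1-\gamma)\theta_j$, so their values are $\theta_j$.

Let $a\in[0,1]$ denote the first coordinate of the action. At each of the other $n-d$ states $s$, set
$$\underline P(0,s,a)=\overline P(0,s,a)=1-\delta a,\qquad \underline P(j,s,a)=0,\quad\overline P(j,s,a)=\frac{\delta}{\nu}\quad(1\le j\le\nu).$$
These bounds are consistent and affine, and the free mass is $\delta a\le\delta$. The natural order on $\{0,\dots,\nu\}$ is a correct ranking.

Define $\ell_j(a)=a\theta_j-\theta_j^2/2$. For $1\le j\le\nu$,
$$\Omega_j(V^*_{\rm p},s,a)=\delta\Big(a\theta_j-\frac{j(j-1)}{2\nu^2}\Big)=\delta\big(\ell_j(a)+\eta\big),$$
while $\Omega_0=0\le\Omega_1$. If $R$ is the reward at $s$, Proposition 3.3 gives
$$V^*_{\rm p}(s)=\max_A\Big\{R+\gamma\delta\Big(\eta+\max_{1\le j\le\nu}\ell_j(a)\Big)\Big\}. \tag{5}$$

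Regarding part (i), the base model has the reward $R_0(a)=(1-\gamma\delta a^2)/2$ at every nonabsorbing state. The objective in (5) is then
$$\frac12+\gamma\delta\eta-\frac{\gamma\delta}{2}\min_{1\le j\le\nu}(a-\theta_j)^2 .$$
It has $\nu$ maximizers, namely $\theta_1,\dots,\theta_\nu$.

Let $\chi(t)=((1-t^2)^+)^3$. This function is twice continuously differentiable and satisfies $|\chi''|\le6$. For each pair $(s,j)$, form an alternative model by replacing only the reward at $s$ with
$$R_j(a)=R_0(a)+\frac{\gamma\delta}{48\nu^2}\,\chi\big(2\nu(a-\theta_j)\big).$$
We have $0\le R_j\le1$ and $\gamma\delta/2\le-R_j''\le3\gamma\delta/2$. The change raises $V^*_{\rm p}(s)$ by $\gamma\delta/(48\nu^2)>2\varepsilon$, so no output is correct for both models.

The two models return identical evaluations except at the state $s$ and actions in $\big((j-1)/\nu,\,j/\nu\big)$. Run the algorithm on both with the same random seed. The two runs agree until such an evaluation occurs. On the base model, this event must therefore have probability at least $2/3-1/3=1/3$. The $\nu$ intervals are disjoint, so summing over $j$ proves part (i).

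Regarding part (ii), write an action as $(a,y)$. At a nonabsorbing state, use the reward
$$R(a,y)=\frac12+\gamma\delta\min_{1\le j\le\nu}\big\{-\ell_j(a)+\eta\,\psi_j(y)\big\},$$
where each $\psi_j$ is concave with values in $[-1,1]$. This reward is concave. It takes values in $[0,1]$ because $-\eta\le\max_j\ell_j\le\frac12-\eta$.

Note that $\ell_j(a)-\ell_i(a)=\big((a-\theta_i)^2-(a-\theta_j)^2\big)/2$. If $\theta_j$ is nearest to $a$ and $|a-\theta_i|\ge1/\nu$, this difference is at least $3\eta$. Such an index $i$ cannot attain the minimum in $R$. So one evaluation can be answered by querying at most two of the functions $\psi_j$.

Choosing the nearest index bounds the objective in (5) from above, and this bound is attained at $a=\theta_j$. Hence
$$V^*_{\rm p}(s)=\frac12+\gamma\delta\eta\Big(1+\max_j\max_y\psi_j(y)\Big). \tag{6}$$

We answer the queries to each $\psi_j$ by a standard resisting oracle, separately for each state and each $j$. At each of its first $m-2$ queries $y$, choose an unassigned coordinate $r$ with the largest $|y_r|$. Assign it a sign $\sigma_r$ with $\sigma_ry_r=-|y_r|$. Answer with an active piece of
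$$\psi^{\rm hi}(y)=\min\Big\{1,\ \min_{r\text{ assigned}}\sigma_ry_r\Big\}.$$
Any later piece $\pm y_{r'}$ is at least $-|y_r|$ at this query point, so the answer remains valid.

Some coordinate $r^*$ stays unassigned throughout. All answers are thus consistent with both $\psi^{\rm hi}$ and $\psi^{\rm lo}=\min\{\psi^{\rm hi},-|y_{r^*}|\}$, whose maxima are $1$ and $0$. From query number $m-1$ onward, answer according to $\psi^{\rm lo}$.

Suppose that the algorithm stops while some $\psi_j$ at some state has received fewer than $m-1$ queries. Complete all the other functions as $\psi^{\rm lo}$. By (6), the two completions of $\psi_j$ give values that differ by $\gamma\delta\eta>2\varepsilon$, which contradicts correctness. Hence each nonabsorbing state receives at least $\nu(m-1)/2$ evaluations. ∎

**Remark 4.8.**

(i) *(Exponential separation.)* The models in Theorem 4.7(i) satisfy both (O) and (P). Fix $\gamma$ and $\delta$, and take $\varepsilon=\gamma\delta/(100d^2)$. Their optimistic values then cost $O(\log d)$ evaluations per state, whereas their pessimistic values cost order $d$ at each nonabsorbing state.

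(ii) *(Stopping criteria.)* These models require only one Bellman update, at known successor values. When action-dependent rewards are accessed through evaluations, no stopping criterion of the kind asked for in [2, Remark 3] can bring the worst-case cost of an update below order $d$.

(iii) *(Computational effort.)* Step 1 can be written as a linear program over the stored actions in all three algorithms. Each epoch requires the moments of an $(m+1)$-dimensional log-concave density. We make no claim about bit complexity or the number of parallel rounds, and we have not optimized the constants.

(iv) *(Splitting.)* The phases in Theorem 4.6(i) treat the guaranteed mass exactly and postpone the free mass. This is in the spirit of operator splitting for value iteration [15].

**Example 4.9 (One controller per successor).** The two-state example in [3] has $A=[0,1]$, $\underline P=0.5a$ and $\overline P=0.7+0.3a$ for all transitions. If $v(2)>v(1)$, then
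$$\underline{\mathsf F}(v,s,a)=\underline R(s,a)+\gamma v(1)+\gamma\big(v(2)-v(1)\big)\max\{0.5a,\ 0.3-0.3a\}.$$
The last term has a convex kink at $a=3/8$. So $\underline{\mathsf F}$ is not concave in $a$ for any differentiable reward.

The concavity statement in [3, Theorem 4.2(ii)] therefore fails as stated, because its proof treats the maximizing index $j$ as independent of the action. Our proofs do not use that statement. After the concave relaxed rewards of this example are rescaled to $[0,1]$, Theorem 4.6 applies with two controllers per state, one for each branch of the maximum.

## V. Conclusions

We designed a feedback controller that keeps its regret bounded while using logarithmically many actions. Under condition (O), it solves the optimistic problem with $O(m^2\log(H/\varepsilon))$ evaluations at each state. Under condition (P), it solves the pessimistic problem with about $d$ times as many when $\delta H$ is bounded. It computes the pessimistic value at that cost for every $\delta$ when the ranking is known. The factor $d$ is unavoidable.

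Two questions remain open. The first is whether $m^2$ can be reduced to $m$. The second is whether, for fixed $m$, the factor $1+\delta H$ can be removed without knowledge of the ranking.
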